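# Distinguishable Modes and Dynamical Barriers in Gaussian-Smoothed Densities

Claude

*Autonomous unpublished manuscript*

## Abstract

Mode separation can be assessed statically, by how well a sample reveals its latent component, or dynamically, by how slowly a diffusion moves between components. Tolkowsky, Meidler and Zuk observed that the two assessments agree on small Gaussian mixtures. We determine how far they can disagree for densities of the form $\nu*\mathcal N(0,\sigma^2I_d)$, with $\nu$ arbitrary.

First, every slow relaxation rate equals its static counterpart $\varepsilon$, defined by canonical correlations, up to a factor $O(w^2+\log(e/\varepsilon))$. Here $w$ is a Gaussian width, with $w^2\le d$ always and $w^2\le 2\log 2K$ for $K$ components. An example attains the factor $d$.

Second, a label that can be read from a sample with error $\varepsilon$ survives the diffusion for a time of order at least $1/(\varepsilon\sqrt d)$, up to logarithms. This exponent is also optimal. We construct mixtures with a dimension-free spectral gap in which a balanced binary label can be read with error $d^{-1/2}(\log d)^{O(1)}$.

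As a consequence, for two balanced and rapidly mixing classes with separated means, we bound the sum of squared autocorrelations (SSA) on both sides in terms of mutual information.

## 1 Introduction

Two groups in a distribution are *distinguishable* if one sample reveals which group produced it. They are *separated by a barrier* if a diffusion that preserves the distribution rarely passes between them. Mutual information measures the first property and needs labels. The second can be measured from the score alone.

Tolkowsky, Meidler and Zuk [1] use the second property as a label-free substitute for the first. They validate their statistic, SSA, against mutual information on ten-dimensional Gaussian mixtures, and then apply it to a generative model in dimension 65,536. They caution that overlap and barrier height may differ, but give no bound on the difference.

The difficulty is specific to high dimensions. A decision boundary can carry very little probability and still pass close to almost every sample. A diffusion could then cross it constantly, although a classifier almost never errs.

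We quantify this effect for all Gaussian-smoothed densities. The class contains Gaussian mixtures, Gaussian kernel density estimates, and the noised distributions whose scores diffusion models are trained to estimate. Theorem 1 compares the whole slow spectrum with a static spectrum, with no assumption on the weights, shapes or number of modes. The loss is of order at most $d$, apart from a logarithmic term, and Theorem 2 attains it. For labels judged by their overall error, Theorem 3 reduces the loss to $\sqrt d$ up to logarithms. Theorem 4 attains that exponent using error-correcting codes and secret sharing.

## 2 Related Work

**From overlap to mixing.** Decomposition theorems show that overlapping, rapidly mixing components give a rapidly mixing mixture [2]. Related arguments give higher-order spectral gaps [3] and bound diffusion-path samplers through a chain on labels [4]. Our main results concern the converse direction.

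**The Gaussian channel.** A Poincaré inequality for the *unsmoothed* law $\nu$ gives contraction of the Gaussian channel [5, 6], with converse estimates for log-concave $\nu$ [6]. Li and Zadik [7] characterize Poincaré inequalities through Bayesian estimation errors. We compare the channel with the *smoothed* density at the same noise level, and $\nu$ may be discrete. In fixed dimension, logarithmic losses like ours appear in empirical Bayes regret bounds [8]. I know of no earlier determination of the dependence on dimension.

**Borrowed tools.** Theorem 1 uses a weighting related to the softmax-margin loss [9] and to exponential-shift decompositions [10]. Theorem 3 uses randomized smoothing [11], and its scale matches the maximal Gaussian perimeter $d^{1/4}$ of convex sets [12, 13]. Theorem 2 uses Gallager's tilted distribution [14]. Theorem 4 combines wiretap coding [15], a potential function from list decoding [16], recursive secret sharing [17, 18], and the noise-sensitive recursive majorities of Mossel and O'Donnell [19].

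## 3 Problem setup and the two spectra

After a change of units the noise has variance one. Let
$$X=\Theta+G,\qquad \Theta\sim\nu,\qquad G\sim\mathcal N(0,I_d),$$
with $G$ independent of $\Theta$, and let $f$ be the density of $X$. A *label* is a countably valued variable $Z$ such that $G$ is independent of $(Z,\Theta)$. We write $\|\cdot\|$ for the norm of $L^2(f)$. The letters $c,C$ and the symbols $\lesssim,\asymp$ involve only universal positive constants.

Consider the quadratic forms
$$\mathcal E(g)=\mathbb E|\nabla g(X)|^2,\qquad \mathcal Q(g)=\mathbb E\,\mathrm{Var}(g(X)\mid\Theta),$$
on $H^1(f)$ and $L^2(f)$ respectively. Taking infima over $k$-dimensional subspaces $V$, define
$$\lambda_k=\inf_V\sup_{g\in V\setminus 0}\frac{\mathcal E(g)}{\|g\|^2},\qquad 
\varepsilon_k=\inf_V\sup_{g\in V\setminus 0}\frac{\mathcal Q(g)}{\|g\|^2}.$$

**The dynamical spectrum.** The $\lambda_k$ are the relaxation rates of the stationary diffusion $(X_t)$ with generator $\mathcal L=\Delta+\nabla\log f\cdot\nabla$. When $\sigma_f^2=\operatorname{tr}\mathrm{Cov}(X)/d$ is finite, the canonical diffusion of [1] is this process run at speed $\sigma_f^2/2$. Its SSA is therefore
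$$S(f)=\frac{2}{\sigma_f^2}\int_0^\infty\rho(t)^2\,dt,\qquad \rho(t)=\frac{\operatorname{tr}\mathrm{Cov}(X_0,X_t)}{\operatorname{tr}\mathrm{Cov}(X)}.$$

**The static spectrum.** The numbers $1-\varepsilon_k$ are the squared canonical correlations between functions of $X$ and functions of $\Theta$. In particular, $\sqrt{1-\varepsilon_2}$ is their maximal correlation. A small $\varepsilon_k$ means that $k$ linearly independent features of the component, counting the constant, can be read from one sample.

**Definition 1 (Width).** For $\theta\in\operatorname{supp}\nu$, let
$$M_\theta(z)=\sup_{\theta'\in\operatorname{supp}\nu,\ \theta'\ne\theta}\frac{|\langle z,\theta'-\theta\rangle|}{|\theta'-\theta|},\qquad w=\sup_\theta\mathbb E M_\theta(G).$$

The quantity $w^2$ is at most the affine dimension of $\operatorname{supp}\nu$. It is at most $2\log 2K$ if $\nu$ is supported on $K$ points.

## 4 Comparing the spectra

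**Theorem 1 (Spectral comparison).** For every $\nu$ and every $k$,
$$\varepsilon_k\ \le\ \min(\lambda_k,1)\ \le\ C\,\varepsilon_k\Big(w^2+\log\frac e{\varepsilon_k}\Big).$$
The right side is read as $0$ when $\varepsilon_k=0$. (Proof: Appendix A.)

Thus, for every slow mode, the barrier height $\log(1/\lambda_k)$ equals the error exponent $\log(1/\varepsilon_k)$ up to $\log(d+\log(1/\varepsilon_k))+O(1)$. For a mixture of $K$ unit-covariance Gaussians, the rates agree within $O(\log(K/\varepsilon_k))$ in any dimension.

The logarithmic term already appears for two equal-weight components at $\pm a$ on the line. There, for large $a$, $\lambda_2\asymp ae^{-a^2/2}$ and $\varepsilon_2\asymp a^{-1}e^{-a^2/2}$. The width term is also necessary.

**Theorem 2 (The factor $d$ is attained).** For every large $d$, there are a measure $\nu$ on $\{-1,0,1\}^d$ and an index $k$ such that $\varepsilon_k\le C/d$ and $\lambda_k\ge c$. (Proof: Appendix B.)

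The example has an exponentially light mode that drains into exponentially many others. The next section shows that heavy modes behave better.

## 5 How long a readable label survives

For $0<\varepsilon\le1$, put
$$\Lambda(\varepsilon)=\sqrt{d\log(e/\varepsilon)}+2\log(e/\varepsilon).$$

**Theorem 3 (Persistence of labels).** Let $Z$ be a label and $\hat z$ a classifier with $\mathbb P(\hat z(X)\ne Z)\le\varepsilon$. Then, for all $t\ge0$,
$$\mathbb P\big(\hat z(X_t)\ne\hat z(X_0)\big)\le C\varepsilon\,\big(1+t\Lambda(\varepsilon)\big).$$
If $Z$ is uniform on two values, then also $\min(\lambda_2,1)\le C\varepsilon\Lambda(\varepsilon)$. (Proof: Appendix C.)

In particular, if the spectral gap is bounded below, every balanced binary label has error of order at least $(d\log d)^{-1/2}$. One might expect the error to be bounded below by a constant. That is false.

**Theorem 4 (Distinguishable classes with no barrier).** For every large $d$, there is a binary linear code $\mathcal C\subset\mathbb F_2^d$ with the following properties. Let $\Theta=(-1)^Y$ with $Y$ uniform on $\mathcal C$. Then:

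1. $\lambda_2\ge c$, and hence $S(f)\le C$.
2. Some nonzero linear functional $Z$ of $Y$ can be recovered from $X$ with error at most $d^{-1/2}(\log d)^C$.

(Proof: Appendix D.)

The label is a secret shared among many blocks of coordinates. Each block is coded at the capacity of the Gaussian channel, so the noise either reveals its share or hides it. The secret is hidden only on a rare event. That event is so sensitive to noise that the diffusion meets it in bounded time.

## 6 SSA and mutual information

**Corollary 1.** Suppose $f$ has finite second moments and the label $Z$ is uniform on $\{\pm1\}$. Let $H=\log2-I(X;Z)$, and let $v=|\mathbb E[ZX]|^2/\operatorname{tr}\mathrm{Cov}(X)$ be the between-class share of the variance.

1. If $H\le cv$, then $\sigma_f^2S(f)\ge c\,v^2/(H\Lambda(H))$.
2. If both class-conditional laws have Poincaré constant at most $A$, then $\sigma_f^2S(f)\le CA\big(1+v^2\log(e/H)/H\big)$.

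(Proof: Appendix E.)

In the separation sweep of [1], mutual information saturates while SSA keeps growing. The corollary explains this: up to the stated factors, SSA measures the reciprocal of the information that is still missing.

## 7 Discussion

For Gaussian-smoothed densities, barriers always imply distinguishability. The converse costs a factor of order $d$ for arbitrary modes and $\sqrt d$ for balanced labels, apart from logarithms. Neither exponent can be lowered.

**Scope and limitations.** The results concern the exact score and the continuous-time diffusion. The index $k$ in Theorem 2 is exponentially large. Theorems 3 and 4 match only up to a power of $\log d$. No optimality is claimed for Corollary 1.

**Future directions.** It remains to decide whether the factor $d$ can occur at $k=2$, and to remove the logarithmic gap in Theorem 4.

---

# Appendices

We use the following standard facts. Other notation is local to each appendix.

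- **Gaussian inequalities** [20]. We have $\mathrm{Var}\,g(G)\le\mathbb E|\nabla g(G)|^2$. If $M$ is 1-Lipschitz, then $\mathbb P(M(G)>\mathbb EM(G)+t)\le e^{-t^2/2}$.
- **Bakry–Émery** [20]. If $-\nabla^2\log\mu\succeq\frac12I$, then $\mathrm{Var}_\mu g\le2\int|\nabla g|^2d\mu$ and $\mathrm{Ent}_\mu(g^2)\le4\int|\nabla g|^2d\mu$.
- **Berry–Esseen** [21]. Consider a sum of $n$ independent variables with variances bounded below and centered third absolute moments bounded above. Its distribution function is within $C/\sqrt n$ of the matching Gaussian one. In particular, an interval of length $a$ has probability at most $C(a+1)/\sqrt n$.
- **Borell** [22]. Let $F:\mathbb R^n\to\{\pm1\}$ have Gaussian mean zero. If $G,G'$ are standard Gaussian vectors with coordinatewise correlation $\varrho\ge0$, then $\mathbb EF(G)F(G')\le\frac2\pi\arcsin\varrho$.

## A Proof of Theorem 1

The lower bound follows from $\mathcal Q(g)\le\|g\|^2$ and from the Gaussian Poincaré inequality, which gives $\mathcal Q\le\mathcal E$. For the upper bound we replace the posterior mean by an estimator that is almost as accurate and has a controlled gradient.

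Fix $\delta\in(0,\frac12]$, and put $a=w+\sqrt{2\log(1/\delta)}\ge1$ and $r=1/(10a)$. Gaussian concentration gives
$$\mathbb P(M_\theta(G)>a)\le\delta\qquad\text{for all }\theta\in\operatorname{supp}\nu.\tag{1}$$

**Proposition 1.** There is a linear map $h\mapsto\tilde g$ from $L^2(\nu)$ to $H^1(f)$ such that
$$\mathbb E\big(\tilde g(X)-h(\Theta)\big)^2+r^2\mathcal E(\tilde g)\lesssim\mathbb E\,\mathrm{Var}(h(\Theta)\mid X)+\delta\,\mathbb Eh(\Theta)^2 .$$

### A.1 A posterior with a margin

Let $\varphi$ be the standard Gaussian density. For $s\ge0$, define
$$p_s(\theta,x)=\frac{\varphi(x-\theta)}{\int\varphi(x-\theta')\,e^{s|\theta-\theta'|}\,\nu(d\theta')}.$$
Then $p_0(\cdot,x)$ is the posterior density of $\Theta$ with respect to $\nu$. Write $\langle\cdot\rangle$ for the average over $\theta'$ with the weights in the denominator. We have
$$\nabla_x\log p_s=\langle\theta-\theta'\rangle,\qquad-\partial_s\log p_s=\langle|\theta-\theta'|\rangle .$$
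Hence $|\nabla_xp_s|\le-\partial_sp_s$. The average $\bar p=r^{-1}\int_0^rp_s\,ds$ therefore satisfies
$$p_r\le\bar p\le p_0,\qquad|\nabla_x\bar p|\le p_0/r.\tag{2}$$

Let $B$ be the event $p_0(\Theta,X)\ge\frac32p_r(\Theta,X)$. Let $\Theta'$ be a fresh draw from the posterior given $X$.

**Lemma 1.** For $\theta\in\operatorname{supp}\nu$,
$$\mathbb P(B\mid\Theta=\theta)\le\delta+C\,\mathbb P\big(|\Theta'-\Theta|>2a\mid\Theta=\theta\big).$$

*Proof.* Given $X=\theta+z$, the law of $u=\Theta'-\theta$ is proportional to $m_z(du)=e^{z\cdot u-|u|^2/2}\nu(\theta+du)$. Put
$$N(z)=m_z(|u|\le2a),\qquad F(z)=m_z(|u|>2a),\qquad F_r(z)=\int_{|u|>2a}e^{r|u|}dm_z .$$
Since $e^{2ar}<\frac54$, we have $p_0/p_r\le\frac54+F_r/(N+F)$. So $B$ implies $F_r\ge(N+F)/4$.

Fix $z$ for which $B$ holds and $M_\theta(z)\le a$. Let $z'=\sqrt{1-r^2}\,z+r\xi$, with $\xi$ standard Gaussian. For $u$ in the support of $m_z$,
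$$\big|(z'-z)\cdot u-r\,\xi\cdot u\big|\le r^2a|u|=r|u|/10.$$

It follows that $F(z')\ge YF_r(z)$, where $Y\in[0,1]$ is the fraction of $F_r(z)$ contributed by those $u$ with $\xi\cdot u\ge1.1|u|$. Since $\mathbb EY=\mathbb P(\xi_1\ge1.1)>\frac18$, we get $\mathbb P(Y\ge\frac1{16})\ge\frac1{16}$.

For $|u|\le2a$ we have $r|u|\le\frac15$, so $\mathbb EN(z')\le2N(z)$. By Markov's inequality, $N(z')\le64N(z)$ with probability at least $\frac{31}{32}$.

With probability at least $\frac1{32}$ both events occur, and then $F(z')/(N(z')+F(z'))\ge1/4097$. Now average over a standard Gaussian $z$. The vector $z'$ is then standard Gaussian, so the mean of this ratio is $\mathbb P(|\Theta'-\Theta|>2a\mid\Theta=\theta)$. Together with (1), this proves the lemma. ∎

### A.2 Proof of Proposition 1

Define
$$U(x)=\int\bar p(\theta,x)\,\nu(d\theta),\qquad\tilde g(x)=\frac{\int h(\theta)\,\bar p(\theta,x)\,\nu(d\theta)}{\max(U(x),1/2)}.$$
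By (2), $\tilde g$ is locally Lipschitz. Let $m(x)$, $V(x)$ and $T(x)$ be the posterior mean, variance and second moment of $h(\Theta)$.

On $\{U>\frac12\}$, we have $\tilde g-m=U^{-1}\int(h-m)\bar p\,d\nu$ and $\nabla\tilde g=U^{-1}\int(h-\tilde g)\nabla\bar p\,d\nu$. So (2) gives $|\tilde g-m|\le2\sqrt V$ and $r|\nabla\tilde g|\le6\sqrt V$. Almost everywhere on $\{U\le\frac12\}$, it gives $|\tilde g-m|\le3\sqrt T$ and $r|\nabla\tilde g|\le2\sqrt T$. Therefore
$$\mathbb E(\tilde g-h)^2+r^2\mathcal E(\tilde g)\le41\,\mathbb EV+13\,\mathbb E[T\mathbf 1_{U\le1/2}].\tag{3}$$

Since $\bar p\ge p_r$, we have $U(x)\ge\frac23\mathbb P(B^c\mid X=x)$. Thus $U\le\frac12$ forces $\mathbb P(B\mid X)\ge\frac14$. In that case $m^2/4\le2V+2\,\mathbb E[h^2\mathbf 1_B\mid X]$. As $T=V+m^2$,
$$\mathbb E[T\mathbf 1_{U\le1/2}]\le9\,\mathbb EV+8\,\mathbb E[h(\Theta)^2\mathbf 1_B].\tag{4}$$

By Lemma 1, it remains to bound the mean of $h(\Theta)^2$ on the event $|\Theta-\Theta'|>2a$. Put $G'=X-\Theta'$. The pair $(\Theta',G')$ has the same law as $(\Theta,G)$, and $G-G'=\Theta'-\Theta$. On the event in question, therefore, $M_\Theta(G)>a$ or $M_{\Theta'}(G')>a$.

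In the second case, use $h(\Theta)^2\le2(h(\Theta)-h(\Theta'))^2+2h(\Theta')^2$. Applying (1) in both cases gives
$$\mathbb E\big[h(\Theta)^2\mathbf 1_{|\Theta-\Theta'|>2a}\big]\le3\delta\,\mathbb Eh^2+4\,\mathbb EV .$$
Combining this with Lemma 1, (3) and (4) proves the proposition. ∎

### A.3 From the estimator to the spectrum

Take $\varepsilon>\varepsilon_k$ and a $k$-dimensional space on which $\mathcal Q(g)\le\varepsilon\|g\|^2$. If $\varepsilon$ exceeds a small universal constant, then $\min(\lambda_k,1)\le C\varepsilon$ trivially.

Otherwise, apply Proposition 1 with $\delta=\varepsilon$ to $h(\theta)=\mathbb Eg(\theta+G)$. We have $\mathbb Eh^2\le\|g\|^2$ and $\mathbb E\,\mathrm{Var}(h\mid X)\le\mathbb E(h-g)^2=\mathcal Q(g)$. Hence
$$\|\tilde g-g\|^2+r^2\mathcal E(\tilde g)\le C\varepsilon\|g\|^2 .$$
So the linear map $g\mapsto\tilde g$ satisfies $\|\tilde g\|\ge\|g\|/2$, and its range has dimension $k$. This gives $\lambda_k\lesssim\varepsilon a^2$. Let $\varepsilon\downarrow\varepsilon_k$. ∎

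## B Proof of Theorem 2

For $y\in\mathbb F_2^d$, let $y\star x$ be $x$ with its signs flipped on the support of $y$. Let $\varphi_y$ be the density of $\mathcal N((-1)^y,I)$. In particular, $\varphi_0$ is centered at the all-ones vector.

### B.1 Construction

On the line, let $\varphi_\pm$ be the densities of $\mathcal N(\pm1,1)$, and define probability densities
$$q\propto\big(\sqrt{\varphi_+}+\sqrt{\varphi_-}\big)^2\propto e^{-x^2/2}\cosh^2(x/2),\qquad\psi=\sqrt{q\varphi_+}/A .$$
Then $q$ is a mixture of unit Gaussians centered at $-1,0,1$, and $-(\log q)''\ge\frac12$. Direct computation gives $\psi(x)+\psi(-x)=2q(x)$ and $A^2=(1+e^{-1/2})/2$.

Let $\alpha=\mathrm{KL}(\psi\|q)>0$ and $\beta=\mathrm{KL}(\psi\|\varphi_+)>0$, so that $A^2=e^{-\alpha-\beta}$. From now on, $q$ and $\psi$ denote the $d$-fold products. Put $\pi=e^{(\beta-\alpha)d}$ and $Y=\log(\pi\varphi_0/q)$. Then
$$q=\psi\,e^{-\alpha d-Y/2},\qquad\pi\varphi_0=\psi\,e^{-\alpha d+Y/2}.$$

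Under $\psi$, the variable $Y$ is a sum of $d$ centered, nondegenerate, i.i.d. terms with all moments finite. Let $D=\{0\le Y\le C_0\}$, for a large constant $C_0$. Berry–Esseen gives, for large $d$,
$$q(D)\asymp\frac{e^{-\alpha d}}{\sqrt d},\qquad\varphi_0(D)\le e^{-\beta d},\qquad\int\min(q,\pi\varphi_0)\lesssim\frac{e^{-\alpha d}}{\sqrt d}.\tag{5}$$

Choose a power of two $M\asymp e^{\alpha d}/\sqrt d$, so that $Mq(D)\asymp1/d$. Let $\mathcal C$ be the list of $M$ values of a uniformly random linear map $\mathbb F_2^{\log_2M}\to\mathbb F_2^d$. Set
$$f\propto q+\pi\sum_{y\in\mathcal C}\varphi_y,\qquad k=M+1 .$$
Let $Z$ record which of these $M+1$ terms produced $X$.

### B.2 The static spectrum

Let $Z'$ be a fresh posterior draw of the label. By (5), given that $Z$ is the $q$-term, $\mathbb P(Z'\ne Z)\le M\int\min(q,\pi\varphi_0)\lesssim1/d$.

Given any other value of $Z$, we use $\int\sqrt{\varphi_0\varphi_y}=e^{-|y|/2}$, where $|y|$ is the Hamming weight. This gives
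$$\mathbb P(Z'\ne Z)\lesssim e^{-\beta d}+{\sum_y}'e^{-|y|/2},$$
where the sum runs over the images of nonzero messages. Its mean over the code is at most $MA^{2d}\lesssim e^{-\beta d}$. So with probability $1-o(1)$, every label has error $O(1/d)$.

In that case every function $h$ of the label satisfies
$$\mathbb E\,\mathrm{Var}(h(Z)\mid X)\le2\,\mathbb E[h(Z)^2\mathbf 1_{Z\ne Z'}]\lesssim d^{-1}\,\mathbb Eh^2 .$$
For $g=\mathbb E[h(Z)\mid X]$ we obtain $\mathcal Q(g)\le\mathbb E(g-h)^2\lesssim d^{-1}\mathbb Eh^2$ and $\|g\|^2\ge\frac12\mathbb Eh^2$. Hence $\varepsilon_k\lesssim1/d$.

### B.3 The dynamical spectrum

Let $\mu$ be $q$ or $\varphi_y$, and suppose $\mu(E)\le e^{-cd}$. For $g$ with $\mu$-mean zero, the entropy inequality gives
$$\log\frac1{\mu(E)}\int_Eg^2d\mu\le\mathrm{Ent}_\mu(g^2)+\log2\int g^2d\mu .$$
By Bakry–Émery,
$$\int_Eg^2d\mu\lesssim\frac1d\int|\nabla g|^2d\mu.\tag{6}$$

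Now suppose $\int g\varphi_y=0$ for all $y\in\mathcal C$, which imposes at most $M$ linear constraints. Put $\mathcal D=\int|\nabla g|^2(q+\pi\sum_y\varphi_y)$. Each term of the mixture satisfies a Poincaré inequality. So $\lambda_{M+1}\ge c$ will follow once we show $(\int gq)^2\lesssim\mathcal D$.

Let $W_y=\mathbf 1_{y\star D}/q(D)$ and $W=M^{-1}\sum_{y\in\mathcal C}W_y$. On $y\star D$ we have $q\le\pi\varphi_y$. Cauchy–Schwarz and (6) give
$$\Big(\int gWq\Big)^2\le\frac1{Mq(D)}\sum_{y\in\mathcal C}\int_{y\star D}g^2\,\pi\varphi_y\lesssim\mathcal D .$$

It remains to show $\|W-1\|_{-1}\lesssim1$, where $\|u\|_{-1}=\sup\{\int uhq:\int|\nabla h|^2q\le1\}$. This is a Hilbert norm on mean-zero functions, invariant under sign flips. The difference between the images of two distinct messages is uniform. Therefore
$$\mathbb E_{\mathcal C}\|W-1\|_{-1}^2\le M^{-1}\|W_0-1\|_{-1}^2+\|\bar W-1\|_{-1}^2,\qquad\bar W=2^{-d}\sum_{y\in\mathbb F_2^d}W_y .$$
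By (6), the first term is $\lesssim1/(dMq(D))\lesssim1$. By the Poincaré inequality, the second is at most $2\int\bar W^2q$.

Let $r=(|x_j|)_j$. The average of $\psi$ over all sign flips is $q$, and $\psi\ge e^{\alpha d}q$ on $D$. Hence $\bar W(x)\lesssim\sqrt d\;\psi(D\mid r)$.

Given $r$, the variable $Y$ is a sum of independent two-valued terms. The $j$th term has gap $2r_j$ and odds $e^{r_j}$. Let $n(r)$ count the coordinates with $r_j\in[1,2]$. Berry–Esseen applied to these coordinates gives $\psi(D\mid r)^2\lesssim1/(1+n(r))$. Since $n(r)$ is binomial with mean $cd$, we get $\int\bar W^2q\lesssim1$.

By Markov's inequality, some code satisfies both this bound and that of B.2. ∎

## C Proof of Theorem 3

Put $L=\log(e/\varepsilon)\ge1$ and $s=1/\Lambda(\varepsilon)$, so that $Ls\le\frac12$ and $dLs^2\le1$. Let $R$ be the likelihood ratio of $\mathcal N(0,(1+s)I)$ with respect to $\mathcal N(0,I)$. Then
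$$\mathbb ER(G)^{1+L}=\big[(1+s)^{-L}(1-Ls)^{-1}\big]^{d/2}\le e^{dL^2s^2}\le e^L .$$
Let $\xi$ be an independent standard Gaussian vector. Hölder's inequality gives
$$\mathbb P\big(\hat z(X+\sqrt s\,\xi)\ne Z\big)\le(e\varepsilon)^{L/(1+L)}\le e^2\varepsilon .$$

Let $g_i=\mathbf 1_{\hat z=i}$ and $\tilde g_i(x)=\mathbb Eg_i(x+\sqrt s\,\xi)$. Bessel's inequality for the orthonormal system $1,\xi_1,\dots,\xi_d$ gives, for every constant $a$,
$$(\tilde g_i(x)-a)^2+s|\nabla\tilde g_i(x)|^2\le\mathbb E\big(g_i(x+\sqrt s\,\xi)-a\big)^2 .$$
Take $x=X$ and $a=\mathbf 1_{Z=i}$, then average and sum over $i$:
$$\sum_i\Big(\mathbb E\big(\tilde g_i(X)-\mathbf 1_{Z=i}\big)^2+s\,\mathcal E(\tilde g_i)\Big)\le2e^2\varepsilon.\tag{7}$$

In particular, $\sum_i\|g_i-\tilde g_i\|^2\lesssim\varepsilon$. The spectral theorem gives $\mathbb E(\tilde g_i(X_t)-\tilde g_i(X_0))^2\le2t\,\mathcal E(\tilde g_i)$. By stationarity and the triangle inequality,
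$$2\,\mathbb P\big(\hat z(X_t)\ne\hat z(X_0)\big)=\sum_i\mathbb E\big(g_i(X_t)-g_i(X_0)\big)^2\lesssim\varepsilon\,(1+t/s).$$

For a balanced binary label and small $\varepsilon$, (7) gives $\mathrm{Var}\,\tilde g_1\ge\frac18$, so $\lambda_2\lesssim\varepsilon/s$. For larger $\varepsilon$ the second claim is trivial. ∎

## D Proof of Theorem 4

We keep the notation $y\star x$ and $\varphi_y$ from Appendix B, and write $\mathbb P_0,\mathbb E_0$ for the law $\varphi_0$.

### D.1 Reduction to characters

For a linear code $\mathcal C$ and a character $\chi:\mathcal C\to\{\pm1\}$, define
$$\Pi_\chi u(x)=|\mathcal C|^{-1}\sum_{y\in\mathcal C}\chi(y)\,u(y\star x).$$
This operator is a contraction of $L^1(dx)$. It factors through the corresponding operator for any subcode.

The mixture is $f=\Pi_1\varphi_0$. The ranges of the $\Pi_\chi$ decompose $H^1(f)$, orthogonally for both $\|\cdot\|$ and $\mathcal E$. If $g=\Pi_\chi g$, then $\|g\|^2=\mathbb E_0g^2$ and $\mathcal E(g)=\mathbb E_0|\nabla g|^2$. The Gaussian Poincaré inequality then gives
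$$\|g\|\le|\mathbb E_0g|+\mathcal E(g)^{1/2}.$$
For trivial $\chi$, we have $\mathbb E_0g=\int gf$. So $\lambda_2\ge c$ will follow if, for a universal $\kappa<1$,
$$|\mathbb E_0g|\le\kappa\|g\|+C\mathcal E(g)^{1/2}\qquad\text{whenever }g=\Pi_\chi g,\ \chi\ne1.\tag{8}$$

For such $g$ and any event $E$, we have $\mathbb E_0[g\mathbf 1_E]=\int g\,\Pi_\chi(\mathbf 1_E\varphi_0)$ and $|\Pi_\chi(\mathbf 1_E\varphi_0)|\le f$. By Cauchy–Schwarz,
$$|\mathbb E_0[g\mathbf 1_E]|\le\|g\|\;\|\Pi_\chi(\mathbf 1_E\varphi_0)\|_1^{1/2}.\tag{9}$$

### D.2 A block that acts as an erasure channel

**Lemma 2.** For large $\ell$ and any $m\le\log_2\ell$, there are linear codes $I_0\subset I\subset\mathbb F_2^\ell$ with $\dim I/I_0=m$, and an event $D\subset\mathbb R^\ell$ with $\mathbb P_0(D)=\frac12$, such that the following hold. The operators $\Pi$ refer to $I_0$.

- **(a)** $\|\Pi_\chi\varphi_0\|_1\le\kappa_0$ for every nontrivial $\chi$, where $\kappa_0<1$ is universal.
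- **(b)** The function $\psi=\Pi_1(\mathbf 1_D\varphi_0)$ satisfies $\|\psi(y\star\cdot)-\psi\|_1\le\ell^{-10}$ for all $y\in\mathbb F_2^\ell$.
- **(c)** There is a decoder that may abstain and behaves as follows on a sample from $\varphi_y$, for any $y\in I$. It returns $y$ with probability at least $\frac12-C\ell^{-1/2}\log\ell$, and returns a wrong word with probability at most $\ell^{-10}$.

*Proof.* Write $x_j=(-1)^{\zeta_j}r_j$ with $r_j>0$. Under $\mathbb P_0$ and given $r$, the bits $\zeta_j$ are independent, with $\pi_j:=\mathbb P_0(\zeta_j=1\mid r)=1/(1+e^{2r_j})$. Let $p_r$ be their joint law, and put
$$S=-\log p_r(\zeta)=\sum_j\log(1+e^{-2x_j}).$$
The summands are i.i.d., with a bounded density, all moments finite, and mean in $(0,\log2)$.

Let $s_*$ be the median of $S$, and let $D=\{S\ge s_*\}$. Define
$$h_r=p_r\mathbf 1_D,\qquad\hat h_r(b)=\sum_\zeta(-1)^{b\cdot\zeta}h_r(\zeta),\qquad\omega(b)=\mathbb E\,\hat h_r(b)^2 .$$
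Since $h_r\le e^{-s_*}$, Parseval's identity gives $\sum_b\omega(b)\le2^\ell e^{-s_*}$.

*Step 1: decay of $\omega$.* For real $\xi$, conditional independence gives
$$\big|\mathbb E_0[(-1)^{b\cdot\zeta}e^{i\xi S}\mid r]\big|^2\le\prod_{j:\,b_j=1}\big(1-2\pi_j(1-\pi_j)(1+\cos2\xi r_j)\big).$$
The function $\xi\mapsto\mathbb E[\pi_1(1-\pi_1)(1+\cos2\xi r_1)]$ is continuous and positive. By the Riemann–Lebesgue lemma, it has a positive limit at infinity. So the product has mean at most $e^{-c|b|}$, uniformly in $\xi$.

For $0<\delta\le1$, let $F$ be the convolution of $\mathbf 1_{[s_*,\,s_*+\ell/\delta]}$ with $\delta^{-1}\mathbf 1_{[0,\delta]}$. By Plancherel and Cauchy–Schwarz, $F(t)=\int\hat F(\xi)e^{i\xi t}d\xi$ with $\|\hat F\|_1\le\sqrt\ell/\delta$. The bounded density of $S$ and Markov's inequality give $\mathbb P_0(F(S)\ne\mathbf 1_D)\le C\delta$. By Minkowski's inequality,
$$\omega(b)^{1/2}\le\sqrt{C\delta}+\sqrt\ell\,\delta^{-1}e^{-c|b|/2}.$$
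Take $\delta=e^{-c|b|/4}$. We find $w_0=O(\log\ell)$ such that $\omega(b)\le\ell^{-30}$ whenever $|b|>w_0$. Put $\omega'=\omega\mathbf 1_{|b|>w_0}$.

*Step 2: choice of the codes.* Let $R$ be the largest integer with $2^R\le e^{s_*}\ell^{-30}$. Then $R/\ell$ tends to a limit in $(0,1)$. Draw $v_1,\dots,v_R$ independently and uniformly from $\mathbb F_2^\ell$, and set
$$I_0=\{v_1,\dots,v_R\}^\perp,\qquad I=\{v_1,\dots,v_{R-m}\}^\perp .$$
By a union bound, with probability $1-o(1)$ every nontrivial combination of the $v_i$ has weight greater than $2w_0$. Then the $v_i$ are linearly independent, and each coset of $I_0^\perp$ contains at most one vector of weight at most $w_0$.

Following [16], put
$$\Phi_i=2^{-\ell}\sum_{a\in\mathbb F_2^\ell}\exp\Big(\ell^{30}\sum_{\alpha\in\mathbb F_2^i}\omega'\big(a+\textstyle\sum_{j\le i}\alpha_jv_j\big)\Big)\ \ge1 .$$
Averaging over $v_{i+1}$ turns $\Phi_{i+1}$ into $\Phi_i^2$. Jensen's inequality and the bound $e^x\le1+2x$ on $[0,1]$ give
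$$\mathbb E\log\Phi_R\le2^R\log\Phi_0\le2^R\cdot2\ell^{30}e^{-s_*}\le2 .$$
So $\log\Phi_R\le\ell$ with probability $1-o(1)$. Every coset of $I_0^\perp$ then has total $\omega'$-mass at most $2\ell^{-29}$.

*Step 3: parts (a) and (b).* For $\chi(y)=(-1)^{a\cdot y}$,
$$\Pi_\chi h_r(\zeta)=2^{-\ell}\sum_{b\in a+I_0^\perp}\hat h_r(b)(-1)^{b\cdot\zeta}.$$
By Cauchy–Schwarz and Step 2, the terms with $|b|>w_0$ have total $L^1$ norm at most $\ell^{-14}$, after averaging over $r$. If $\chi$ is trivial, the only other term is $b=0$. That term is invariant under all sign flips, which proves (b).

If $\chi$ is nontrivial, at most one other term remains, and it has $b\ne0$. Choose $j$ with $b_j=1$. Define $D'\subset D$ by dropping the $j$th summand from $S$. The event $D'$ is independent of $x_j$, and $\mathbb P_0(D\setminus D')=o(1)$ by Berry–Esseen. Since $\mathbb E_0[(-1)^{\zeta_j}\mid r]=\tanh r_j$,
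$$\mathbb E|\hat h_r(b)|\le\tfrac12\mathbb E\tanh r_1+o(1).$$
Adding the mass of $D^c$ gives $\|\Pi_\chi\varphi_0\|_1\le\frac12+\frac12\mathbb E\tanh r_1+o(1)$, which proves (a).

*Step 4: part (c).* Given magnitudes $r$ and observed sign bits $z$, list all $y'\in I$ with $p_r(z+y')>2^{m-R}\ell^{12}$. Return the listed word if there is exactly one, and abstain otherwise.

At most $2^{R-m}\ell^{-12}$ sign patterns exceed the threshold. Each pattern other than the true one is congruent to the true one modulo $I$ with probability $2^{m-R}$. So the probability of listing a wrong word has mean at most $\ell^{-12}$ over the choice of code. It is at most $\ell^{-10}$ for all but an $o(1)$ fraction of choices.

The true word is listed when $S<(R-m)\log2-12\log\ell$. This threshold equals $s_*-O(\log\ell)$, so Berry–Esseen completes the proof. ∎

### D.3 A noise-sensitive tree

Fix a large odd integer $k_0$, and put $L=\lceil2\log_2k_0\rceil$ and $J=\lceil\log_2\log_2k_0\rceil$. Let $k_{j+1}$ be the least odd integer that is at least $3\sqrt{k_j}$. Then $9\le k_j\le16k_0^{2^{-j}}$, so $k_J\le32$.

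Form a tree whose arities, counted upward from the leaves, are $k_0,\dots,k_{J-1}$, followed by $\lceil128\log L\rceil$ levels of arity three. Its number of leaves $n$ satisfies $k_0\le n\le k_0^2L^C$.

Given a set of *hidden* leaves, call a node hidden if a majority of its children are hidden. Attach an independent Gaussian block to each leaf, and hide the leaf when its block lies in $D$. Every node is then hidden with probability $\frac12$.

**Lemma 3.** Run the stationary Ornstein–Uhlenbeck process of $\mathbb P_0$ for time $t_0=4/k_0^2$. The $\pm1$ indicator that the root is hidden has autocorrelation at most $1/L$.

*Proof.* By Borell's theorem, the autocorrelation at a leaf lies between $0$ and $\frac2\pi\arcsin e^{-t_0}\le1-1/k_0$.

The output correlation of a majority gate is a polynomial with nonnegative coefficients in the input correlation. It is therefore increasing on $[0,1]$. For arity $k$ and input correlation $1-1/k$, exactly one input changes with probability at least $\frac14$. That input is pivotal with probability at least $(2k)^{-1/2}$. So the output correlation is at most $1-1/(3\sqrt k)$.

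By induction, the correlation after $J$ levels is at most $1-1/k_J\le\frac{31}{32}$. Each ternary level then sends $\varrho$ to $(3\varrho+\varrho^3)/4\le\frac{127}{128}\varrho$. ∎

### D.4 The code and its label

Choose $m$ with $k_0<2^m\le2k_0$, and apply Lemma 2 with $\ell=nL^5$. Identify $I/I_0$ with the additive group of $\mathbb F=\mathbb F_{2^m}$. Take $L$ copies of the tree, which have $N=Ln\le\ell$ leaves in total. A codeword is built as follows.

1. Give all $L$ roots the same value in $\mathbb F$, called the *secret*.
2. At a node with arity $k$ and value $u$, choose a polynomial $P$ of degree at most $(k-1)/2$ with $P(0)=u$. Give the children the values of $P$ at $k$ fixed distinct nonzero points.
3. At each leaf, write any word of $I$ from the coset named by the leaf's value.

The resulting words form a binary linear code $\mathcal C$ of length $N\ell\le k_0^4L^C$. Polynomial interpolation and induction give two facts, valid for any set of hidden leaves.

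- **(R)** The value of a node that is not hidden is determined by the values of the leaves that are not hidden.
- **(H)** A hidden node can be given any value by an assignment on its subtree that is zero outside the hidden leaves.

Let $Z$ be a nonzero $\mathbb F_2$-linear functional of the secret. It is uniform on two values.

To recover $Z$, decode each block. The blocks succeed independently, each with probability at least $\frac12-\eta$, where $\eta\sqrt n\lesssim L^{-3/2}$. By Pinsker's inequality, the laws of $n$ independent bits with means $\frac12$ and $\frac12-\eta$ are within $2\eta\sqrt n\le1/L$ in total variation. By monotonicity and (R), each tree yields the secret with probability at least $\frac12-1/L$. Allowing for wrong outputs in any block, the error is at most
$$\big(\tfrac12+\tfrac1L\big)^L+N\ell^{-10}\lesssim k_0^{-2}.$$

Given a large $d$, take the largest odd $k_0$ with $k_0^4L^C\le d$, and pad the code with zero coordinates. Padding tensorizes $f$ with a unit Gaussian, so it preserves a universal lower bound on $\lambda_2$. This proves part 2 of the theorem.

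### D.5 The spectral gap

We verify (8) for each nontrivial character $\chi$ of $\mathcal C$.

**Case 1: $\chi$ is nontrivial on the copy of $I_0$ in some block.** Lemma 2(a) gives $\|\Pi_\chi\varphi_0\|_1\le\kappa_0$. Then (9), with $E$ the whole space, yields (8).

In the remaining cases, $\chi$ is trivial on $I_0^N$. Call a set $T$ of leaves *confusing* if some $y\in\mathcal C$ supported on the blocks of $T$ has $\chi(y)=-1$. Let $E$ be any event determined by the hidden set, on which that set is confusing. We claim that
$$\|\Pi_\chi(\mathbf 1_E\varphi_0)\|_1\le N\ell^{-10}.\tag{10}$$

To prove this, restrict $\varphi_0$ to the event that the hidden set equals $T$, and average over $I_0^N$. The result $\Psi_T$ is a product of $N$ factors of mass $\frac12$, and the factors indexed by $T$ equal $\psi$. For $y$ as above,
$$\Pi_\chi\Psi_T=\tfrac12\Pi_\chi\big(\Psi_T-\Psi_T(y\star\cdot)\big).$$
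By Lemma 2(b) and telescoping, this has norm at most $N\ell^{-10}2^{-N}$. Summing over $T$ gives (10).

**Case 2: $\chi$ is nontrivial on the words with secret zero.** For a node $v$, let $\mathcal C_v$ consist of the words supported below $v$ that have value zero at $v$. At a leaf, this is a copy of $I_0$. Descending from a suitable root, we find an internal node $v$ such that $\chi$ is nontrivial on $\mathcal C_v$ but trivial on $\mathcal C_{v'}$ for every child $v'$.

On $\mathcal C_v$, the character therefore depends only on the polynomial $P$ chosen at $v$. It has the form $(-1)^{\operatorname{Tr}a(P)}$, where $\operatorname{Tr}$ is the field trace and $a$ is a nonzero $\mathbb F$-linear functional.

Let $v$ have arity $2j+1$. The admissible polynomials form a space of dimension $j$, and the evaluations at any $j$ children form a basis of its dual. Suppose $a$ is not in the span of the evaluations at the children that are not hidden. Then some $P$ vanishes at those children and has $\operatorname{Tr}a(P)=1$. By (H), the hidden set is confusing.

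To bound the probability of this, consider $k\ge j$ vectors in a $j$-dimensional space, any $j$ of which form a basis. Let $\pi(k,j)$ be the least possible probability that a given nonzero vector $a$ lies outside the span of a uniformly random subset. Clearly $\pi(k,1)=2^{-k}$ and $\pi(j,j)\ge\frac12$.

For $k>j\ge2$, pick one of the vectors that is not parallel to $a$. Delete it if it is absent from the subset, and pass to the quotient by it if it is present. This gives
$$\pi(k,j)\ge\tfrac12\pi(k-1,j)+\tfrac12\pi(k-1,j-1).$$
By induction, $\pi(k,j)\ge\frac12\mathbb P(\mathrm{Bin}(k-1,\frac12)\le j-1)$. For $k=2j+1$, this is at least $\frac18$.

The children of $v$ are hidden independently with probability $\frac12$. So the hidden set is confusing with probability at least $\frac18$. By (10), $\|\Pi_\chi\varphi_0\|_1\le\frac78+o(1)$, and (9) again yields (8).

**Case 3: $\chi$ is a nontrivial character of the secret.** Let $E$ be the event that all $L$ roots are hidden. Put $W=2^L\mathbf 1_E$, so that $\mathbb E_0W=1$. By (H), the hidden set is confusing on $E$. From (9) and (10),
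$$|\mathbb E_0[gW]|\le2^L(N\ell^{-10})^{1/2}\|g\|\le\tfrac12\|g\| .$$

Let $\Gamma(t)$ be the autocovariance of $W$ under the Ornstein–Uhlenbeck process of $\mathbb P_0$. The spectral theorem and Cauchy–Schwarz give
$$|\mathbb E_0[g(W-1)]|^2\le\mathcal E(g)\int_0^\infty\Gamma(t)\,dt .$$
The trees are independent, so $\Gamma(t)=(1+\varrho(t))^L-1$, where $\varrho$ is the autocorrelation at a root. Thus $\Gamma\le2^L$ at all times, and $\Gamma(t_0)\le e-1$ by Lemma 3. The Gaussian spectral gap gives $\Gamma(t)\le e^{-(t-t_0)}\Gamma(t_0)$ for $t\ge t_0$. Hence
$$\int_0^\infty\Gamma(t)\,dt\le2^Lt_0+2\le10 .$$
Therefore $|\mathbb E_0g|\le\frac12\|g\|+\sqrt{10\,\mathcal E(g)}$, which is (8).

The three cases prove $\lambda_2\ge c$. Finally, $0\le\rho(t)\le e^{-\lambda_2t}$ and $\sigma_f\ge1$, so $S(f)\le1/\lambda_2$. ∎

## E Proof of Corollary 1

Center $X$, and put $m=\mathbb E[ZX]$ and $V=\operatorname{tr}\mathrm{Cov}(X)$. Let $e_*$ be the Bayes error. Since $H=H(Z\mid X)$, the elementary lower bound on binary entropy and Fano's inequality give $e_*\le H\le e_*\log(e/e_*)$. In particular, $e_*\gtrsim H/\log(e/H)$.

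**Lower bound.** Apply (7) to the Bayes classifier with $\varepsilon=H$, and let $g=\tilde g_{+1}-\tilde g_{-1}$. Put $u=H\Lambda(H)$. Then
$$|g|\le1,\qquad\mathbb E(g-Z)^2\lesssim H,\qquad\mathcal E(g)\lesssim u .$$
Let $l(x)=\langle x,m\rangle/|m|$. When $H\le cv$, we have $\mathbb E[lg]\ge|m|-C\sqrt{VH}\ge|m|/2$. Cauchy–Schwarz for the form $u\|\cdot\|^2+\mathcal E$ gives
$$\int_0^\infty e^{-ut}\rho(t)\,dt\ \ge\ \frac{\langle l,(u-\mathcal L)^{-1}l\rangle}V\ \ge\ \frac{(\mathbb E[lg])^2}{V\,(u+\mathcal E(g))}\ \gtrsim\ \frac vu .$$
The square of the left side is at most $(2u)^{-1}\int\rho^2$. Hence $\int\rho^2\gtrsim v^2/u$.

**Upper bound.** This is the usual decomposition argument [2, 3]. If $g$ has class means $g_\pm$, then $\mathbb E(g-g_Z)^2\le A\,\mathcal E(g)$. It follows that $\lambda_3\ge1/A$.

Integrating over the overlap of the two classes gives $e_*(g_+-g_-)^2\le2A\,\mathcal E(g)$. Since $\mathrm{Var}\,g=\mathbb E(g-g_Z)^2+(g_+-g_-)^2/4$ and $e_*\le\frac12$, we get $\lambda_2\ge e_*/A$.

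If $\lambda_2\ge1/A$, then $\int\rho^2\le A$ and we are done. Otherwise $\lambda_2$ is a simple eigenvalue. Its normalized eigenfunction $\psi_2$ is within $\sqrt{A\lambda_2}$ in $L^2$ of $aZ$, for some $|a|\le1$. Its variance share therefore satisfies
$$w_2:=|\mathbb E[X\psi_2]|^2/V\le2v+2A\lambda_2 .$$
Since $\rho(t)\le w_2e^{-\lambda_2t}+e^{-t/A}$,
$$\int_0^\infty\rho^2\le\frac{w_2^2}{\lambda_2}+A\le\frac{8Av^2}{e_*}+9A .$$
The lower bound on $e_*$ completes the proof. ∎
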